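# Lower bounds on the dimension of subproblems in continuation methods for strongly monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Harker and Pınar (European Journal of Operational Research 116 (1999) 591–606) showed that smoothing the normal map of a nonlinear complementarity problem with a density of finite support gives Newton subproblems of reduced dimension. This dimension is the number of positive components of the point at which the mapping is evaluated. We ask how small it can be kept when the mapping is strongly monotone and Lipschitz with condition number $\kappa$, and the solution has $k$ positive components. Along the continuation trajectory, the worst case is essentially $\kappa^2k$ for the best fixed parameters. For mappings with a symmetric Jacobian and $\kappa>3+2\sqrt2$, we find the exact threshold for all methods,

$$R(\kappa)=\frac{(\kappa+1)^4}{16\kappa(\kappa-1)^2}.$$

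For fixed $r<R(\kappa)$, any method that evaluates the mapping and its derivatives only at points with at most $rk$ nonzero components needs, in the worst case, a number of evaluations exponential in $k$. For $r>R(\kappa)$, one such method converges linearly at a rate independent of $k$ and of the number of variables. Without symmetry, the threshold lies between $\kappa-O(\sqrt\kappa)$ and $\kappa-1$ for large $\kappa$.

*Keywords:* Nonlinear complementarity problem; Continuation method; Normal map; Sparsity; Lower bound

## 1. Introduction

For a mapping $f:\mathbb R^n_+\to\mathbb R^n$, the nonlinear complementarity problem $NCP[f]$ asks for a vector $x\ge0$ with $f(x)\ge0$ and $x^Tf(x)=0$. Its solutions are the positive parts $z_+$ of the zeros of the normal map $f(z_+)+z-z_+$.

Chen and Mangasarian [1] approximated the plus function by a smooth function $p(z,u)$, the double integral of a probability density rescaled by $u$. Chen, Harker and Pınar [2] inserted this approximation into the normal map. Their continuation method follows the solutions of the Smooth Normal Map Equations (SNME)

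$$h(z,u)=(1-u)f(p(z,ua))-p(-z,ua)+ub=0 \tag{1}$$

from $u=1$ to $u=0$. Here $a,b>0$ are fixed vectors and $p$ acts componentwise. If the density has finite support, the Newton subproblem at $(z,u)$ involves only the positive components of $x=p(z,ua)$. This reduction is put forward in [2] as an advantage for large problems, but no bound is given on the reduced dimension away from the solution.

We ask how far the reduction can be carried, by this method or by any other. Let $\mathcal M_\kappa$ be the class of $C^1$ mappings such that, for some $\mu>0$ and $L=\kappa\mu$,

$$(x-x')^T(f(x)-f(x'))\ge\mu\|x-x'\|^2,\qquad \|f(x)-f(x')\|\le L\|x-x'\| \tag{2}$$

for all $x,x'\ge0$. We call $\mu$ the modulus. Let $\mathcal S_\kappa\subset\mathcal M_\kappa$ consist of the mappings with a symmetric Jacobian. In both classes $NCP[f]$ has a unique solution $x^*$, and we suppose that it has at most $k$ positive components.

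The closest earlier results concern sparse minimization, and hence gradient mappings. Bickel, Ritov and Tsybakov [3] bounded the support of a Lasso solution by a ratio of eigenvalues, and Xiao and Zhang [4] kept the iterates of a homotopy method sparse by related estimates. Jain, Tewari and Kar [5] showed that iterative hard thresholding works with $O(\kappa^2k)$ nonzero components. Liu and Barber [6] and Axiotis and Sviridenko [7,8] obtained $O(\kappa k)$. The results in [5–8] need only restricted condition numbers and do not require the sparse target to be a global minimizer, so their constants are not directly comparable with ours. Their lower bounds on the dependence on $\kappa$ apply to particular algorithms or, in [6], to iterative thresholding with an arbitrary operator. We know of no earlier lower bound covering all methods with sparse iterates, and of no earlier upper bound linear in $\kappa$ without symmetry.

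Section 2 determines the worst-case dimension along the trajectory of (1). Section 3 proves the main result, an exponential lower bound for all methods with sufficiently sparse evaluation points. Section 4 studies a sparse substitute for the plus function. Section 5 uses it in an algorithm that matches the threshold of the lower bound, exactly for $\mathcal S_\kappa$ and to first order in $\kappa$ for $\mathcal M_\kappa$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$ and $t_-=\min\{t,0\}$. The vector of ones is $\mathbf 1$, and $\mathbf 1_S$ is the indicator vector of a set $S$. A vector is $K$-sparse if it has at most $K$ nonzero components. The solution is nondegenerate if $x^*+f(x^*)>0$. We put

$$\Gamma=\frac{(\kappa-1)^2}{4\kappa},\qquad R(\kappa)=\begin{cases}(\Gamma+1)^2/(4\Gamma)&\text{if }\Gamma>1,\\ 1&\text{otherwise.}\end{cases}$$

The condition $\Gamma>1$ is equivalent to $\kappa>3+2\sqrt2$.

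## 2. Subproblems along the trajectory

Let the density be symmetric, piecewise continuous, positive on $[-s,s]$ and zero elsewhere. By Proposition 1 of [2], $p(z,u)$ is nondecreasing in $z$, equals $z_+$ for $|z|\ge su$, and is positive exactly when $z>-su$. The reduced Newton subproblem in Section 4 of [2] has dimension

$$D(z,u)=|\{i:z_i>-sua_i\}|=|\{i:p(z_i,ua_i)>0\}|. \tag{3}$$

A strongly monotone mapping is a uniform $P$-function, so (1) has a unique solution $z(u)$ for each $u\in(0,1]$ ([2], Theorem 2).

For $x\ge0$ write $\Delta=x-x^*$ and $g=f(x)-f(x^*)$. If $f\in\mathcal S_\kappa$, then $g=M\Delta$, where the averaged Jacobian $M$ is symmetric with spectrum in $[\mu,L]$. Since $(M-\mu I)(LI-M)$ is positive semidefinite,

$$\|g\|^2+\mu L\|\Delta\|^2\le(\mu+L)\,g^T\Delta. \tag{4}$$

Put $\omega=\kappa^2$ for the class $\mathcal M_\kappa$ and $\omega=(\kappa+1)^2/(4\kappa)$ for the class $\mathcal S_\kappa$. Then (2) and (4), respectively, give

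$$\|g\|\,\|\Delta\|\le\sqrt\omega\;g^T\Delta. \tag{5}$$

The first result adapts the counting argument used for the Lasso in [3].

**Proposition 1.** *Let $f$ belong to either class and let $x^*$ be $k$-sparse. Put $\overline b=\max_ib_i$ and $\underline b=\min_i(b_i-sa_i)$. If $\underline b>0$, then*

$$D(z(u),u)\le(\overline b/\underline b)^2\,\omega k\qquad\text{for all }u\in(0,1].$$

**Proof.** Let $x=p(z(u),ua)$, $y=p(-z(u),ua)$ and $A=\{i:x_i>0\}$. For $i\in A$ we have $y_i\le sua_i$. At $u=1$, Eq. (1) reads $y=b$, so $A$ is empty.

For $u<1$ put $t=u/(1-u)$, so that $f(x)=y/(1-u)-tb$. Since $f(x^*)\ge0$, we have $g_i\le-t\underline b$ for $i\in A$. We also have $g_i\ge-t\overline b$ whenever $x_i^*>0$.

Suppose that $g_i\Delta_i>0$. If $\Delta_i>0$, then $i\in A$ and $g_i<0$, which is impossible. Hence both factors are negative, so $x_i^*>0$ and $|g_i|\le t\overline b$. It follows that $g^T\Delta\le t\overline b\sqrt k\,\|\Delta\|$. By (5), or trivially if $\Delta=0$,

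$$|A|\,t^2\underline b^2\le\|g\|^2\le\omega k\,t^2\overline b^2.\qquad\square$$

For the uniform density and the parameters implemented in [2], the bound is $4\omega k$. For $b=\mathbf 1$ and $a\to0$ it tends to $\omega k$. No fixed choice of parameters does better.

**Proposition 2.** *Fix the density, the vectors $a,b>0$, a number $u_0\in(0,1/2)$ and either class. Let $m$ be an integer with $k<m\le n$ and $m<\omega k$. Then the class contains an affine mapping whose solution is nondegenerate and $k$-sparse, and for which $D(z(u),u)\ge m$ for all $u\in[u_0,1/2]$.*

**Proof.** We may assume $n=m$, since additional coordinates with $f_i(x)=\mu x_i+1$ decouple from the others. Let $S$ index $k$ largest components of $b$. Put $w_i=b_i$ on $S$ and $w_i=-\epsilon$ elsewhere. For small $\epsilon>0$, the angle $\phi$ between $w$ and $b$ is acute and satisfies $\cos^2\phi>1/\omega$, because $\sum_{i\in S}b_i^2\ge(k/m)\|b\|^2$.

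We choose a matrix $M$ that maps $w$ to a positive multiple of $b$ and is the identity on the orthogonal complement of these two vectors.

- For $\mathcal M_\kappa$, take the rotation through $\phi$ in their plane. Its norm is $1$ and its modulus is $\cos\phi>1/\kappa$.
- For $\mathcal S_\kappa$, put $\psi=\pi/4-\phi/2$. In a suitable orthonormal basis of the plane, $w$ and $b$ have directions $(\cos\psi,\sin\psi)$ and $(\sin\psi,\cos\psi)$. Take $M=\operatorname{diag}(\tan\psi,\cot\psi)$ there. Its condition number $\kappa'$ satisfies $(\kappa'+1)^2/(4\kappa')=1/\cos^2\phi<\omega$, so $\kappa'<\kappa$.

Rescale $w$ and $M$ so that $Mw=b$ and $w_i<-sa_i$ outside $S$. Choose $x_i^*>w_i+sa_i$ on $S$ and $x_i^*=0$ elsewhere. Define $f(x)=M(x-x^*)+\delta\mathbf 1_{S^c}$, whose nondegenerate solution is $x^*$. For small $\delta>0$, the point

$$z=x^*-\frac u{1-u}\,w-\delta M^{-1}\mathbf 1_{S^c}$$

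satisfies $z>sua$ for all $u\in[u_0,1/2]$. Thus $p(z,ua)=z$ and $p(-z,ua)=0$, and substitution shows that $z$ solves (1). All its components are counted in (3). $\square$

## 3. Lower bounds for arbitrary methods

A method is free to leave the trajectory, or to change $a$, $b$ and the density as it runs. This section gives a bound that allows for all such changes.

### 3.1. Sparse methods

A *$K$-sparse method* is given $n,k,\mu$ and $L$. It selects $K$-sparse points one after another, and at each of them it receives the value of $f$, the full Jacobian, and all higher derivatives that exist. Each selection may depend on earlier answers and on random choices, and computation is free. Finally the method returns a vector $\hat x$, which need not be sparse.

By (3), a continuation method that evaluates the SNME only where $D(z,u)\le K$ is a $K$-sparse method, whatever its predictor, corrector and line search. The same holds for a Newton method on the unsmoothed normal map whose trial points have at most $K$ positive components.

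We shall choose the support of $x^*$ at random and make the answers at typical sparse points independent of it. Hiding a random set in this way is a familiar device for oracle lower bounds; see Feige, Mirrokni and Vondrák [9]. The task here is to do so with the smallest possible condition number.

### 3.2. Mappings that hide their zero

Let $e\in\mathbb R^m$ be a unit vector and let $v$ be orthogonal to $e$. Define

$$Q(\xi)=\xi^T(\xi-v),\qquad \Omega(\tau,\epsilon)=\{\xi:\ Q(\xi)\ge\tau,\ |e^T\xi|\le\epsilon(1+\|\xi\|)\}.$$

A mapping $F:\mathbb R^m\to\mathbb R^m$ *hides $e$ on* $\Omega(\tau,\epsilon)$ if $F(e)=0$ and $F(\xi)=\xi-v$ on that set. The constants in the next two lemmas do not depend on $m$ or $e$.

For gradient mappings we use the extension theorem of Wells [10] and Le Gruyer [11]. Let $\rho>0$, and let numbers $\phi(\xi)$ and vectors $G(\xi)$ be given on an arbitrary subset of $\mathbb R^m$. Suppose that all pairs of points of the subset satisfy

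$$\Big|\phi(\xi)-\phi(\xi')-\tfrac12(G(\xi)+G(\xi'))^T(\xi-\xi')\Big|\le\frac\rho4\|\xi-\xi'\|^2-\frac1{4\rho}\|G(\xi)-G(\xi')\|^2. \tag{6}$$

Then $\phi$ extends to a $C^1$ function on $\mathbb R^m$ whose gradient is $\rho$-Lipschitz and extends $G$.

**Lemma 1.** *Let $v=0$, $0<\rho<1$ and $\tau>\rho^{-2}-1$. For some $\epsilon>0$ depending only on $\rho$ and $\tau$, there is a gradient mapping with modulus $1-\rho$ and Lipschitz constant $1+\rho$ that hides $e$ on $\Omega(\tau,\epsilon)$.*

**Proof.** Take $\epsilon<1/2$, so that $e\notin\Omega(\tau,\epsilon)$. Prescribe $\phi=0$ and $G=0$ on $\Omega(\tau,\epsilon)$, together with $\phi(e)=1/2$ and $G(e)=e$. Condition (6) needs checking only for pairs $(\xi,e)$, for which it reads

$$\frac2\rho|e^T\xi|+2e^T\xi\le\|\xi\|^2-(\rho^{-2}-1).$$

When $\|\xi\|^2\ge\tau$, the right side is at least a positive constant times $1+\|\xi\|$. The inequality therefore holds for small $\epsilon$. Extend $\phi$ and take $F(\xi)=\xi-\nabla\phi(\xi)$. $\square$

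Without symmetry, a skew part of the Jacobian can absorb the vector $v$ at little cost in the condition number.

**Lemma 2.** *Let $0<\delta\le1/10$, $0<\tau_0\le\delta^2/2$, $\tau>\tau_0$ and $\|v\|\le\delta/2$. There are positive constants $\epsilon,\mu',L'$, depending only on $\delta,\tau_0,\tau$, with*

$$L'/\mu'\le(1+18\delta^2)/\tau_0,$$

*and a mapping with modulus $\mu'$ and Lipschitz constant $L'$ that hides $e$ on $\Omega(\tau,\epsilon)$.*

**Proof.** Write $\xi=w+te$ with $w\perp e$, and define

$$\varphi(w,t)=\max_{q\perp e,\ \|q\|\le\delta}\big\{2q^Tw-(1-t)\|q\|^2\big\}-v^Tw+\tau_0(t-1)+\delta^2t_-,$$

$$G(\xi)=w-(1-t_+)v+\min\{t,\ t/2,\ \varphi(w,t)\}\,e.$$

The mapping $G$ is Lipschitz, and $G(e)=0$ because $\varphi(0,1)=0$.

We first bound its Jacobian. In the coordinates $(w,t)$, it has almost everywhere the form

$$J=\begin{pmatrix}I&\sigma v\\ \ell^T&\theta\end{pmatrix},$$

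where $\sigma=1$ for $t>0$ and $\sigma=0$ for $t<0$. There are three possibilities:

1. $J=I$;
2. $\sigma=1$, $\ell=0$ and $\theta=1/2$;
3. $\ell=2q-v$ and $\theta=\|q\|^2+\tau_0+(1-\sigma)\delta^2$, for some $\|q\|\le\delta$.

Put $\zeta=(\sigma v+\ell)/2$. Apart from eigenvalues equal to $1$, the symmetric part of $J$ has two eigenvalues, with sum $1+\theta$ and product $\theta-\|\zeta\|^2$. In case 2 both are at least $1/4$.

In case 3, either $\sigma=1$ and $\zeta=q$, or $\sigma=0$ and $\|\zeta\|^2=\|q-v/2\|^2\le\|q\|^2+\delta^2$. The product is therefore at least $\tau_0$. Since $\theta\le3\delta^2$, both eigenvalues are at least $\tau_0/(1+3\delta^2)$.

In cases 2 and 3, the off-diagonal blocks of $J$ have norm at most $5\delta/2$, and $0\le\theta\le1/2$. Hence

$$\|J\|\le\left\|\begin{pmatrix}1&5\delta/2\\5\delta/2&1/2\end{pmatrix}\right\|\le1+13\delta^2.$$

Bounds that hold almost everywhere for the Jacobian of a Lipschitz mapping imply the corresponding inequalities (2), by mollification. Thus $G$ has modulus $\tau_0/(1+3\delta^2)$ and Lipschitz constant $1+13\delta^2$. The ratio of these is at most $(1+17\delta^2)/\tau_0$.

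Next we claim that

$$G(w+te)=w+te-v\qquad\text{if }t\le0\text{ and }Q(w)\ge\tau_0. \tag{7}$$

If $\|w\|\le\delta$, the choice $q=w$ gives $\varphi(w,0)\ge Q(w)-\tau_0\ge0$. Otherwise $q=\delta w/\|w\|$ gives $\varphi(w,0)\ge\frac32\delta\|w\|-\delta^2-\tau_0\ge0$. The slope of $\varphi$ in $t$ is at most $1$, so $\varphi(w,t)\ge t$ for $t\le0$. This proves (7).

It remains to extend (7) to small positive $t$. For $0<\eta\le1/2$ put

$$\Theta(w+te)=w+\frac{t-\eta(1+\|w\|)}{1-\eta}\,e,\qquad F(\xi)=G(\Theta(\xi))+\xi-\Theta(\xi).$$

Since $\Theta(e)=e$, we have $F(e)=0$. The mapping $\xi-\Theta(\xi)$ is $3\eta$-Lipschitz, so the two constants found for $G$ hold for $F$ up to $O(\eta)$. Fix $\eta$ so small that their ratio is at most $(1+18\delta^2)/\tau_0$.

On the set $\{Q\ge\tau\}$, the ratio $(Q(\xi)-\tau_0)/(1+\|\xi\|)^2$ has a positive lower bound depending only on $\tau$ and $\tau_0$, because $Q(\xi)\ge\|\xi\|^2-\|\xi\|$. For small $\epsilon$, every $\xi=w+te\in\Omega(\tau,\epsilon)$ therefore satisfies

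$$Q(w)=Q(\xi)-t^2\ge\tau_0\quad\text{and}\quad t\le\eta(1+\|w\|).$$

Then (7) applies to $\Theta(\xi)$ and gives $F(\xi)=\xi-v$. $\square$

We now locate the sparse vectors relative to $Q$. For $m>k$, put

$$\nu=m/k,\qquad W=\sqrt{k(1-1/\nu)},\qquad \xi(x)=(x-\mathbf 1/\nu)/W\quad(x\in\mathbb R^m). \tag{8}$$

If $|S|=k$, then $e_S=\xi(\mathbf 1_S)$ is a unit vector orthogonal to $\mathbf 1$.

**Lemma 3.** *Let $1\le r<\nu$, and let $x\in\mathbb R^m$ have at most $rk$ nonzero components.*

1. *If $v=0$, then $Q(\xi(x))\ge(\nu-r)/(\nu(\nu-1))$.*
2. *If $\tau_0=1/r-1/\nu$ and $v=2\tau_0\mathbf 1/W$, then $Q(\xi(x))\ge\tau_0/(1-1/\nu)$ and $\|v\|\le2\sqrt\nu/r$.*

**Proof.** The zero components of $x$ contribute at least $(m-rk)/\nu^2$ to $\|x-\mathbf 1/\nu\|^2$. This gives Result (1).

For Result (2), put $t=\mathbf 1^Tx$. The Cauchy–Schwarz inequality gives $\|x\|^2\ge t^2/(rk)$, so

$$W^2Q(\xi(x))=\|x\|^2-\frac{2t}\nu+\frac k\nu-2\tau_0(t-k)\ge\frac{(t-k)^2}{rk}+\tau_0k.$$

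Finally, $\|v\|=2\tau_0\sqrt{\nu/(1-1/\nu)}$ and $\tau_0\le(1-1/\nu)/r$. $\square$

### 3.3. The exponential lower bound

We consider two sets of assumptions on a class $\mathcal F$ and a ratio $r\ge1$. Here $C_0$ and $\kappa_0$ are sufficiently large absolute constants.

(A1) $\mathcal F=\mathcal S_\kappa$, $\kappa>3+2\sqrt2$ and $r<R(\kappa)$.

(A2) $\mathcal F=\mathcal M_\kappa$, $\kappa\ge\kappa_0$ and $r\le\kappa-C_0\sqrt\kappa$.

**Theorem 1.** *Assume (A1) or (A2). There are constants $c,C>0$, depending only on $\kappa$ and $r$, with the following property. Let $k\ge C$, $n\ge Ck$ and $K\le rk$. For every $K$-sparse method that makes at most $\exp(ck)$ evaluations, there is a $C^\infty$ mapping $f\in\mathcal F$ such that*

1. *the solution $x^*$ of $NCP[f]$ is nondegenerate and has exactly $k$ positive components;*
2. *the output satisfies $\|\hat x-x^*\|\ge c\|x^*\|$ with probability at least $1-\exp(-ck)$.*

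**Proof.** *Choice of parameters.* We first choose a dimension $m=O(k)$, a multiple $v$ of $\mathbf 1$ with $\|v\|\le1$, and constants $\tau<\tau'$, $\epsilon\le1/2$ and $L'/\mu'<\kappa$ independent of $k$, such that:

(i) $Q(\xi(x))\ge\tau'$ for every $K$-sparse $x\in\mathbb R^m$;

(ii) for each $S$ with $|S|=k$, some mapping $F_S$ with constants $\mu',L'$ hides $e_S$ on $\Omega(\tau,\epsilon)$, and under (A1) it is a gradient.

Under (A1), put $\nu_0=(\Gamma+1)/2>1$ and $m=\lceil\nu_0k\rceil$. The inequality $r<R(\kappa)=\nu_0^2/\Gamma$ is equivalent to

$$\frac1\Gamma<\frac{\nu_0-r}{\nu_0(\nu_0-1)}.$$

Choose $\tau<\tau'$ strictly between these two numbers. For large $k$, Result (1) of Lemma 3 gives (i) with $v=0$. At $\rho=(\kappa-1)/(\kappa+1)$ we have $\rho^{-2}-1=1/\Gamma<\tau$. Lemma 1 therefore applies with a slightly smaller $\rho$ and gives (ii).

Under (A2), it suffices to treat $r=\kappa-C_0\sqrt\kappa$. Put $\nu=\lceil r^{3/2}\rceil$, $m=\nu k$ and $\delta=4\sqrt\nu/r$. Take $\tau_0$ and $v$ from Result (2) of Lemma 3, put $\tau'=\tau_0/(1-1/\nu)$, and choose $\tau\in(\tau_0,\tau')$. Then (i) holds, $\|v\|\le\delta/2$ and $\tau_0\le1/r\le\delta^2/2$. For large $r$ we also have $\delta\le1/10$, and Lemma 2 gives

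$$\frac{L'}{\mu'}\le\frac{r(1+18\delta^2)}{1-r/\nu}=r+O(\sqrt r).$$

The implied constant is absolute, so this is less than $\kappa$ for suitable $C_0$ and $\kappa_0$. Hence (ii) holds.

*Construction of the problems.* Call $x\in\mathbb R^m$ *blind for $S$* if $|e_S^T\xi(x)|\le\epsilon\|\xi(x)\|$. Such a point satisfies

$$\|\xi(x)-e_S\|^2\ge1-\epsilon^2\ge3/4. \tag{9}$$

The sets $\{Q<\tau\}$ and $\{Q<\tau'\}$ are concentric balls. By (i), for all small $\beta>0$, uniformly in $k$ and $S$, the set $\Omega(\tau,\epsilon)$ contains the ball of radius $2\beta$ about $\xi(x)$ whenever $x$ is $K$-sparse and blind for $S$.

Convolve $F_S$ with a smooth radial probability density supported in the ball of radius $\beta$. The result $\bar F_S$ is $C^\infty$, has the same two constants, and satisfies $\|\bar F_S(e_S)\|\le L'\beta$. It equals $\xi-v$ near the image of every blind $K$-sparse point.

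Fix a smooth function $\chi$ on $[0,\infty)$ that is $1$ near $0$ and vanishes beyond $1/2$. Put

$$\tilde F_S(\xi)=\bar F_S(\xi)+\nabla\big[\chi(\|\xi-e_S\|)\,w_S^T(\xi-e_S)\big],\qquad w_S=\frac{\beta\,\mathbf 1_{S^c}}{\sqrt m}-\bar F_S(e_S).$$

By (9), the added term vanishes near the image of every blind point. Its Lipschitz constant is at most an absolute constant times $\|w_S\|\le(1+L')\beta$. Since $L'/\mu'<\kappa$, we can fix $\beta$ so that all the $\tilde F_S$ satisfy (2) with a common $\mu$ and $L=\kappa\mu$. Under (A1) they remain gradients.

Define $f_S(x)=W\tilde F_S(\xi(x))$. Then $f_S\in\mathcal F$, and $f_S(\mathbf 1_S)$ is a positive multiple of $\mathbf 1_{S^c}$. Thus $\mathbf 1_S$ is its nondegenerate solution. Near every $K$-sparse point that is blind for $S$, the mapping $f_S$ agrees with

$$f_0(x)=x-\mathbf 1/\nu-Wv,$$

which does not depend on $S$. For $n>m$, append the components $\mu x_i+1$, $i>m$, to all these mappings. Blindness then refers to the first $m$ coordinates.

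*Probability estimate.* Let $S$ be a uniformly random $k$-subset of $\{1,\dots,m\}$. It can be generated by including each index independently with probability $k/m$ and conditioning on $|S|=k$. This event has probability at least $1/(m+1)$, since $k$ is a mode of the binomial distribution.

Hoeffding's inequality [12] states that a sum of independent variables, confined to intervals of lengths $l_i$, deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum l_i^2)$. For each fixed $x$ it gives

$$\Pr\{x\text{ is not blind for }S\}\le2(m+1)\exp(-2\epsilon^2W^2).$$

Fix the random choices of the method and answer its requests with $f_0$, stopping it if it would exceed its limits on sparsity or on evaluations. This determines at most $\exp(ck)$ evaluation points and an output, none of which depends on $S$. If all of them are blind for $S$, the run on $f_S$ is identical, and (9) gives $\|\hat x-\mathbf 1_S\|\ge W/2$. The probability that some point is not blind is at most

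$$2(\exp(ck)+1)(m+1)\exp(-2\epsilon^2W^2).$$

Here $m=O(k)$, and $W^2/k$ is bounded below by a positive constant. For small $c$ and large $k$, this probability is at most $\exp(-ck)$, and $W/2\ge c\sqrt k$. Averaging over the random choices of the method yields one set $S$ with the required property. $\square$

The proof has two further consequences.

First, the theorem remains true if the method may also solve exactly, at the cost of one evaluation, the complementarity problem restricted to any $K$ variables, as in column generation. The restricted solution for $f_0$ is $K$-sparse. Whenever it is blind for $S$, it is also the unique restricted solution for $f_S$.

Second, the signs of the evaluation points were not used. Under (A1), the choice $w_S=-\bar F_S(e_S)$, with appended components $\mu x_i$, makes $\mathbf 1_S$ the unconstrained minimizer of a convex potential. Near blind $K$-sparse points this potential does not depend on $S$. Hence no method with polynomially many evaluations, all at sparse points, can improve the order $\kappa k$ obtained in [6–8].

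## 4. Sparse approximation of $z_+$

To match Theorem 1, we replace the plus function by an operation with $K$-sparse values. Let $\Pi=\{\pi\in[0,1]^n:\sum_i\pi_i\le k\}$ and define

$$V(w)=\min_{\pi\in\Pi}\ \sum_iw_i^2\Big(\frac1{\pi_i}-1\Big). \tag{10}$$

A term is $0$ if $w_i=0$, and is $+\infty$ if $\pi_i=0$ and $w_i\ne0$. The function $\|w\|^2+V(w)$ is the square of the $k$-support norm of Argyriou, Foygel and Srebro [13], in the variational form of [14]. Unbiased sparsification, as in Result (3) below, has been used to compress gradients [15]. The sampling scheme in its proof is Madow's [16].

**Proposition 3.** *Let $K\ge k$ be an integer, $r=K/k$ and $\Lambda=(\sqrt r+\sqrt{r-1})^2$.*

1. *$V$ is nonnegative, vanishes on $k$-sparse vectors and is invariant under sign changes. The function $\|w\|^2+V(w)$ is convex.*
2. *(Truncation.) If $w\ge0$, and $x$ keeps $K$ largest components of $w$ and is zero elsewhere, then $\|x-w\|^2\le V(w)/\Lambda$.*
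3. *(Sampling.) If $w\ge0$, there is a random $K$-sparse vector $x\ge0$ with $\mathbb Ex=w$ and $\mathbb E\|x-w\|^2=V(w)/r$.*

**Proof.** Convexity follows from the joint convexity of $w_i^2/\pi_i$. The rest of Result (1) is immediate.

For Result (2), we may assume $K<n$. Let $\pi$ attain (10), let $t$ be the $K$th largest component of $w$, and put $t_i=\min\{w_i,t\}$. With $\nu=(\Lambda+1)/2$ we have $\nu^2k=\Lambda K$. If $t_i>0$, then

$$w_i^2\Big(\frac1{\pi_i}-1\Big)+\nu^2t^2\pi_i\ \ge\ t_i^2\Big(\frac1{\pi_i}-1+\nu^2\pi_i\Big)\ \ge\ (2\nu-1)t_i^2=\Lambda t_i^2.$$

The outer inequality is trivial if $t_i=0$. Summing over $i$ gives

$$V(w)+\nu^2t^2k\ge\Lambda\big(Kt^2+\|x-w\|^2\big),$$

and the terms in $t^2$ cancel.

For Result (3), let $\pi$ again attain (10) and put $\pi_i'=r\pi_i/(1+(r-1)\pi_i)$. Then $\pi_i'\le1$, $\sum_i\pi_i'\le K$, and $1/\pi_i'-1=(1/\pi_i-1)/r$ whenever $\pi_i>0$. Lay half-open intervals of lengths $\pi_i'$ end to end in $[0,K)$. Draw $U$ uniformly from $[0,1)$, and select the indices whose intervals meet $U+\mathbb Z$. At most $K$ indices are selected, and $i$ is selected with probability $\pi_i'$. Put $x_i=w_i/\pi_i'$ for the selected indices and $x_i=0$ for the others. Both identities follow. $\square$

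For $0<\lambda<1$, define

$$q(z)=\arg\min_w\ \big\{\|w-z\|^2+\lambda V(w)\big\}. \tag{11}$$

By Result (1), the objective is $(1-\lambda)\|w\|^2$ plus a convex function, so the minimizer is unique.

For $z\ge0$ it is easily computed. If $z$ is $k$-sparse, then $q(z)=z$. Otherwise, minimizing over $w$ for fixed $\pi$ gives $w_i=z_i\pi_i/(\lambda+(1-\lambda)\pi_i)$. It remains to maximize the concave function $\sum_iz_i^2\pi_i/(\lambda+(1-\lambda)\pi_i)$ over $\Pi$. The optimality conditions give

$$\pi_i=\min\Big\{1,\frac{(z_i/t-\lambda)_+}{1-\lambda}\Big\},\qquad q_i(z)=\min\Big\{z_i,\frac{(z_i-\lambda t)_+}{1-\lambda}\Big\},$$

where $t>0$ is chosen so that $\sum_i\pi_i=k$. This is firm thresholding [17] with a threshold that depends on $z$. In particular $q(z)\ge0$. Both $q(z)$ and a vector $\pi$ attaining $V(q(z))$ are found by sorting, in $O(n\log n)$ operations.

## 5. Proposed algorithm and its convergence

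### 5.1. The algorithm

Let $K\ge k$, and let $r$ and $\Lambda$ be as in Proposition 3. We distinguish two cases.

(B1) $f\in\mathcal S_\kappa$, and either $\kappa<3+2\sqrt2$ or $r>R(\kappa)$. Put

$$\gamma=\frac{\mu+L}{2\mu L},\qquad \varepsilon=\frac12\Big(1-\frac\Gamma\Lambda\Big).$$

(B2) $f\in\mathcal M_\kappa$ and $r>\kappa-1$. Put

$$\gamma=\frac1{2\mu},\qquad \varepsilon=\frac12\Big(1-\frac{\kappa-1}r\Big).$$

In both cases $0<\varepsilon\le1/2$. For (B1), this holds because $r=(\Lambda+1)^2/(4\Lambda)$ is increasing in $\Lambda\ge1$.

**Sparse normal map method:**

*Step 0:* Put $z^0=0$, $j=0$, $\lambda=1-\varepsilon$ and $\eta=\varepsilon^2/(8\kappa^2)$.

*Step 1:* Compute $w^j=q(z^j)$.

*Step 2:* Obtain $x^j$ from $w^j$ by truncation under (B1), and by sampling under (B2).

*Step 3:* Put

$$z^{j+1}=\big[z^j-\eta\,(\gamma f(x^j)+z^j-x^j)\big]_+,$$

increase $j$ by one, and return to Step 1.

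The expression multiplied by $\eta$ is the normal map of $\gamma f$, with $x^j$ in place of $z^j_+$. Each iteration evaluates $f$ once, at a nonnegative $K$-sparse point.

### 5.2. Convergence

The analysis averages quadratic inequalities satisfied by $x^*$, as in the methods of Nesterov and Scrimali [18] and of Bubeck, Lee and Singh [19]. The additional point is that $V$ vanishes at $x^*$, while its value at $w^j$ pays for the passage from $w^j$ to $x^j$.

**Lemma 4.** *Assume (B1) or (B2). Let $x$ be obtained from $w\ge0$ as in Step 2, and put $y=x-\gamma(f(x)-f(x^*))$. Then*

$$\mathbb E\big[\|y-x^*\|^2-\|y-w\|^2\big]\le(1-2\varepsilon)V(w), \tag{12}$$

$$\mathbb E\|y-x^*\|^2\le2\kappa^2\big(\|w-x^*\|^2+V(w)\big). \tag{13}$$

**Proof.** Let $g$ and $\Delta$ be as in Section 2, and put $d=x-w$. Then

$$\|y-x^*\|^2-\|y-w\|^2=\big(\|\Delta\|^2-2\gamma g^T\Delta\big)+2\gamma g^Td-\|d\|^2. \tag{14}$$

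Under (B1), inequality (4) bounds the term in parentheses by $-\|g\|^2/(\mu L)$. Maximizing over $g$ then bounds (14) by $(\gamma^2\mu L-1)\|d\|^2=\Gamma\|d\|^2$. Result (2) of Proposition 3 gives (12).

Under (B2), the term in parentheses is nonpositive by (2). Since $\mathbb Ed=0$,

$$\mathbb E\,g^Td=\mathbb E\,(f(x)-f(w))^Td\le L\,\mathbb E\|d\|^2.$$

The expectation of (14) is therefore at most $(\kappa-1)\mathbb E\|d\|^2$, and Result (3) of Proposition 3 gives (12). The value $f(w)$ appears only in this estimate and is never computed.

In both cases the term in parentheses is nonpositive, so $\|y-x^*\|^2\le\gamma^2\|g\|^2\le\kappa^2\|\Delta\|^2$. Since $\Delta=(w-x^*)+d$ and $\mathbb E\|d\|^2\le V(w)$, inequality (13) follows. $\square$

**Theorem 2.** *Let $x^*$ be $k$-sparse and $K\ge k$, and assume (B1) or (B2). Then the sparse normal map method is a $K$-sparse method, and*

$$\mathbb E\|z^j-x^*\|^2\le\frac{5\kappa^2}\varepsilon\Big(1-\frac{\varepsilon^2}{16\kappa^2}\Big)^j\|x^*\|^2\qquad\text{for all }j\ge0.$$

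*Under (B1) the method is deterministic.*

**Proof.** Put $\sigma=\varepsilon/(4\kappa^2)$, so that $\eta=\varepsilon\sigma/2$. Define

$$\ell(z,w)=\|z-x^*\|^2-\|z-w\|^2-\lambda V(w),$$

$$\Psi_0(z)=\max_w\ell(z,w),\qquad \Psi(z)=\Psi_0(z)+\sigma\|z-x^*\|^2.$$

Fix $z=z^j$, and let $w=q(z)$, which attains the maximum. The function $\ell(z,\cdot)+\varepsilon\|\cdot\|^2$ is concave, so

$$\ell(z,w')\le\Psi_0(z)-\varepsilon\|w'-w\|^2\qquad\text{for all }w'. \tag{15}$$

Since $V(x^*)=0$, the choice $w'=x^*$ gives

$$\varepsilon\|w-x^*\|^2\le\Psi_0(z). \tag{16}$$

Let $y$ be as in Lemma 4, and put $z'=z+\eta(y-z)$. The function $\ell(\cdot,w')$ is affine with gradient $2(w'-x^*)$. By (15),

$$\ell(z',w')\le\Psi_0(z)+2\eta(y-z)^T(w-x^*)+2\eta(y-z)^T(w'-w)-\varepsilon\|w'-w\|^2.$$

The second term on the right equals $\eta(\ell(y,w)-\Psi_0(z))$. Maximizing over $w'$ yields

$$\Psi_0(z')\le(1-\eta)\Psi_0(z)+\eta\,\ell(y,w)+\frac{\eta^2}\varepsilon\|y-z\|^2.$$

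We add $\sigma$ times the identity

$$\|z'-x^*\|^2=(1-\eta)\|z-x^*\|^2+\eta\|y-x^*\|^2-\eta(1-\eta)\|y-z\|^2.$$

Because $\eta/\varepsilon=\sigma/2\le\sigma(1-\eta)$, the result is

$$\Psi(z')\le(1-\eta)\Psi(z)+\eta\big[\ell(y,w)+\sigma\|y-x^*\|^2\big].$$

Take expectations conditional on $z$. Inequality (12) gives $\mathbb E\,\ell(y,w)\le-\varepsilon V(w)$. Inequalities (13) and (16) give $\sigma\mathbb E\|y-x^*\|^2\le\frac12\Psi_0(z)+\frac12\varepsilon V(w)$. Hence

$$\mathbb E\,\Psi(z')\le(1-\eta/2)\Psi(z). \tag{17}$$

The actual iterate is $z^{j+1}=[z'-\eta\gamma f(x^*)]_+$. By complementarity, $0\le z_i^{j+1}\le|z_i'|$ for all $i$, and $z_i^{j+1}\ge z_i'$ whenever $x_i^*>0$. Now write

$$\Psi(z)=\Big[\max_w\{2z^Tw-\|w\|^2-\lambda V(w)\}+\sigma\|z\|^2\Big]-2(1+\sigma)z^Tx^*+(1+\sigma)\|x^*\|^2.$$

The expression in square brackets is convex and invariant under sign changes, so it is nondecreasing in each $|z_i|$. It follows that $\Psi(z^{j+1})\le\Psi(z')$.

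Finally, $\Psi(0)=(1+\sigma)\|x^*\|^2$ and $\Psi(z)\ge\sigma\|z-x^*\|^2$. Iterating (17) and using $1+1/\sigma\le5\kappa^2/\varepsilon$ completes the proof. $\square$

Randomness can be removed under (B2) at a cost of at most $n+1$ evaluations per iteration. The sampling scheme has at most $n+1$ outcomes, so $x^j-\gamma f(x^j)$ can be replaced by its expectation. Inequality (17) remains valid because $\Psi$ is convex.

### 5.3. Comparison to the continuation method

The table lists dimensions as multiples of $k$, for sufficiently large $n$. Its first row refers to the best fixed choice of $a$ and $b$.

| | Symmetric Jacobian, $\kappa>3+2\sqrt2$ | General Jacobian, $\kappa\ge\kappa_0$ |
|---|---|---|
| Worst case along the trajectory (Propositions 1 and 2) | $\dfrac{(\kappa+1)^2}{4\kappa}$ | $\kappa^2$ |
| Exponentially many evaluations below (Theorem 1) | $\dfrac{(\kappa+1)^4}{16\kappa(\kappa-1)^2}$ | $\kappa-C_0\sqrt\kappa$ |
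| Linear convergence, independent of $n$ and $k$, above (Theorem 2) | $\dfrac{(\kappa+1)^4}{16\kappa(\kappa-1)^2}$ | $\kappa-1$ |

Theorem 2 also shows that $K=k$ suffices when $\kappa<2$, and in the symmetric case when $\kappa<3+2\sqrt2$. By Theorem 1, the constant $3+2\sqrt2$ cannot be increased.

## 6. Summary and future research

For strongly monotone Lipschitz problems with a symmetric Jacobian, the worst-case dimension along a suitably tuned trajectory of [2] can be improved by a factor less than four. The exact limit for methods with subexponentially many evaluations is $R(\kappa)k$, asymptotically in $k$. Without symmetry, the dimension $\kappa^2k$ can be lowered to $(1+o(1))\kappa k$ as $\kappa\to\infty$, and the leading constant is optimal.

The lower bound concerns the points at which $f$ is evaluated. It does not restrict methods that evaluate $f$ at dense points while solving small linear systems. It also relies on nonlinearity, since one value and one Jacobian determine an affine mapping. The gap of order $\sqrt\kappa$ in the nonsymmetric case remains open. The algorithm of Section 5 requires $k$, $\mu$ and $L$ as input, and its practical performance has not been tested.
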